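# Online Learning with Finitely Many Errors and Abstention under Unknown Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of a fixed binary target from i.i.d. instances, by a learner that may abstain and must make only finitely many errors with probability 1. The instance distribution is unknown, and has a density bounded away from zero with respect to a known separable probability measure. Without abstention, only effectively countable classes can be learned in this sense (Wu and Santhanam, 2021).

We prove that a class of measurable functions can be learned with an arbitrarily small frequency of abstention if and only if a single change of variable makes all its members *Riemann integrable*, that is, continuous almost everywhere. For every other class, no learner whose abstention frequency is bounded by a constant less than 1 attains any fixed sublinear error rate. We then show that the number of abstentions needed for finitely many errors falls into exactly five regimes, and we characterize each. The class need not be closed or measurably parametrized.

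In the same model, effective countability characterizes learning without abstention for every 0-1 loss on a finite label set. Riemann classes remain learnable under independent label noise whose rate is pointwise below 1/2.

**Keywords:** Online Learning, Finite Error, Abstention, Riemann Integrability, Baire Category

## 1. Introduction

A learner watches instances $X_1,X_2,\dots$ drawn independently from a distribution $\mu$. After each instance it guesses the label $h(X_n)$, and then the label is shown. The target $h$ is fixed in advance and belongs to a known class $\mathcal H$. A bound on the number of errors that holds for all targets and all sequences requires finite Littlestone dimension (Littlestone, 1988). A bound that may depend on the target requires a countable union of such classes (Lu, 2024).

Wu and Santhanam (2021) asked only that the number of errors be finite almost surely. Their motivating question was whether a scientist can eventually stop being wrong. They proved that, even when $\mu$ is known, this is possible only if $\mathcal H$ is countable up to null sets. One real parameter, as in a threshold, is already too much. They also observed that the *frequency* of errors can be driven to zero for every measurable target on the line, though at no guaranteed rate.

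We show that the picture changes if the learner may decline a small fraction of the predictions. Our learner knows a reference measure $\lambda$, and must succeed for every $\mu$ whose density with respect to $\lambda$ is bounded away from zero. This lies between the known-distribution and distribution-free models of Wu and Santhanam. Some uncertainty about $\mu$ is essential: our characterization fails for a single known distribution (Example 2).

Abstention has a long history. Rivest and Sloan (1988) and El-Yaniv and Wiener (2010) allow no errors at all, and the worst-case abstention rate is then governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016). Sayedi et al. (2010) and Zhang and Chaudhuri (2016) trade errors for abstentions on adversarial sequences. For VC classes, Hanneke (2012) infers most labels of a random sample by means of shattering. Goel et al. (2023), Yu and Blanchard (2026) and Blanchard et al. (2026) give finite-horizon trade-offs under adversarial injections. The closest classifications are those of Bousquet et al. (2021) for error rates and Hanneke et al. (2024) for active learning. These allow all distributions, but they need a measurably parametrized class and let the target lie in its closure. They therefore do not distinguish rational thresholds from real ones. Here the class is arbitrary and the target belongs to it.

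**Characterization** Call $\mathcal H$ a *Riemann class* if, up to null sets, its members are almost everywhere continuous functions of one common real feature. Theorem 7 shows that these are exactly the classes learnable with finitely many errors and arbitrarily small abstention frequency. It also shows that there are no intermediate error rates. If some learner makes $O(n/\log\log n)$ errors while abstaining on at most 99% of the steps, then another makes finitely many errors while abstaining on at most 1%.

**Rates of abstention** Theorem 11 determines how many abstentions in $n$ steps are needed for finitely many errors. The first row whose condition holds gives the answer.

| Condition on $\mathcal H$ | Abstentions | Example ($\lambda$ uniform) |
|---|---|---|
| Effectively countable | none | rational thresholds |
| Countable union of classes of finite essential star number | order $\log n$ | thresholds |
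| Countable union of classes in which convergence in measure to a member of $\mathcal H$ implies convergence almost everywhere | $o(n)$, at no fixed rate | halfplanes, planar convex sets |
| Riemann class | $\epsilon n$ for each $\epsilon>0$, but not $o(n)$ | Jordan measurable sets |
| None of the above | frequency arbitrarily close to 1 | open sets |

**Multi-class labels** Wu and Santhanam showed that, for general losses and a known distribution, effective countability is not necessary for learning without abstention. For finite label sets, we show that it becomes necessary again under an arbitrarily small unknown contamination of the distribution.

**Noisy labels** Riemann classes remain learnable under independent, instance-dependent noise of rate below $1/2$. No margin is required.

The learners combine familiar ideas, and the main work is in the converses. These refine the decomposition by time of last error used by Wu and Santhanam. We apply Baire's theorem to the space of *densities*, which is why the class needs no regularity. The resulting lemma is a probabilistic analogue of the locking sequences of Blum and Blum (1975). The idea that poor approximability leads to shattering appears in the work of Talagrand (1987), Adams and Nobel (2012) and van Handel (2013) on uniform laws of large numbers.

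## 2. Problem setup

Let $(\mathcal X,\mathcal F,\lambda)$ be a probability space with $L_1(\lambda)$ separable, such as any Borel probability measure on $\mathbb R^d$. The label set $\mathcal Y$ is finite and the loss is $\ell:\mathcal Y^2\to\{0,1\}$. Except in Lemmas 5 and 6 and Section 5, we take $\mathcal Y=\{0,1\}$ and $\ell(y,y')=1\{y\ne y'\}$.

The class $\mathcal H$ is any nonempty set of measurable functions $\mathcal X\to\mathcal Y$. Write $d_\mu(f,g)=\mu(f\ne g)$. Classes carry the topology of $d_\lambda$, which is second countable. Equivalent measures give the same topology. We call $\mathcal H$ *effectively countable* if there is a countable set of measurable functions that contains, for each $h\in\mathcal H$, some $h'$ with $\ell(h'(x),h(x))=0$ almost everywhere.

For $0<c<1$, define the families of probability measures

$$\mathcal P_c=\{c\lambda+(1-c)\nu:\nu\ll\lambda\},\qquad \mathcal P=\bigcup_{0<c<1}\mathcal P_c .$$

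Thus $\mathcal P$ consists of the densities bounded away from zero. They need not be bounded above.

A strategy is a measurable map $\Phi:(\mathcal X\times\mathcal Y)^*\times\mathcal X\to\mathcal Y\cup\{\bot\}$. Under $\Pr_{\mu,h}$, the $X_n$ are i.i.d. with law $\mu$ and $Z_n=(X_n,h(X_n))$. At step $n$ the learner outputs $\hat Y_n=\Phi(Z_1^{n-1},X_n)$. It *abstains* if $\hat Y_n=\bot$, and it *errs* if $\hat Y_n\ne\bot$ and $\ell(\hat Y_n,h(X_n))=1$. The label is revealed at every step. Let $E_n$ and $A_n$ count the errors and abstentions in the first $n$ steps.

**Definition 1** *A strategy is* safe *on a family of distributions if $\Pr_{\mu,h}(\sup_nE_n<\infty)=1$ for every $h\in\mathcal H$ and every $\mu$ in the family. The family is $\mathcal P$ unless another is named.*

A *rate* is a function $r:\mathbb N\to[1,\infty)$ with $r(n)=o(n)$. Constants in almost sure $O(\cdot)$ bounds may depend on $h$, $\mu$ and the sample path. By the strong law for bounded martingale differences, almost surely

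$$\limsup_n A_n/n\le\limsup_n\Pr(\hat Y_n=\bot\mid Z_1^{n-1}).\tag{1}$$

**Definition 2** *A measurable* partial classifier *$\psi:\mathcal X\to\{0,1,\bot\}$* fits *$h$ if $\psi(x)\in\{h(x),\bot\}$ for $\lambda$-almost every $x$. For $\mu\in\mathcal P$, a* $b$-cover *of $\mathcal H$ under $\mu$ is a countable family of partial classifiers with $\mu(\psi=\bot)\le b$, such that every $h\in\mathcal H$ is fitted by one of them. Let $\beta(\mathcal H,\mu)$ be the infimum of the $b$ for which a $b$-cover exists.*

**Definition 3** *$\mathcal H$ is a* Riemann class *if there is a measurable $\phi:\mathcal X\to[0,1]$ with the following property. Each $h\in\mathcal H$ equals $u\circ\phi$ almost everywhere, for some $u:[0,1]\to\{0,1\}$ that is continuous almost everywhere with respect to the law of $\phi$ under $\lambda$.*

The next lemma is elementary, and is proved in Appendix A.

**Lemma 4** *$\mathcal H$ is a Riemann class iff $\beta(\mathcal H,\lambda)=0$. In that case, if $\lambda$ is non-atomic, $\phi$ can be taken uniformly distributed, so that each $u$ is Riemann integrable in the usual sense.*

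For a nonempty class $\mathcal G$, take a countable dense subclass and let $\mathrm{DIS}(\mathcal G)$ be the set where its members do not all agree. The *consensus* of $\mathcal G$ is $\bot$ on this set and equals their common value elsewhere. By density, it fits every member of $\mathcal G$. Hence, up to null sets, $\mathrm{DIS}(\mathcal G)$ does not depend on the chosen subclass and is monotone in $\mathcal G$. Put $\mathrm{DIS}(\emptyset)=\emptyset$.

All our lower bounds start from the following lemma.

**Lemma 5** *Fix $c,\gamma\in(0,1)$. Let $G_1\subset G_2\subset\cdots$ be events, each a countable intersection of events determined by finitely many steps. Suppose $\Pr_{\mu,h}(\bigcup_mG_m)=1$ for all $h\in\mathcal H$ and $\mu\in\mathcal P_c$. Then $\mathcal H$ is a countable union of classes $\mathcal G$, each having $m\in\mathbb N$, $\delta\in(0,1)$ and $\mu\in\mathcal P_c$ such that*

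$$\Pr_{(1-w)\mu+w\nu,\;g}(G_m)\ge1-\gamma\qquad\text{for all }g\in\mathcal G,\ \nu\ll\lambda,\ 0\le w\le\delta.\tag{2}$$

We say that such a $\mathcal G$ is *locked* at $(m,\delta,\mu)$.

**Proof** In total variation, $\mathcal P_c$ is complete and separable. The set $\bigcup_{c'>c}\mathcal P_{c'}$ is dense in it. Fix a countable dense subset $\mathcal M$ of that set.

Fix $h$. The probability of an event determined by $t$ steps is $t$-Lipschitz in $\mu$. So $\mu\mapsto\Pr_{\mu,h}(G_m)$ is an infimum of continuous functions, and

$$F_m=\{\mu\in\mathcal P_c:\Pr_{\mu,h}(G_m)\ge1-\gamma\}$$

is closed. These sets cover $\mathcal P_c$. By Baire's theorem, some $F_m$ contains a ball of $\mathcal P_c$ around some $\mu\in\mathcal M$. Since $\mu\ge c'\lambda$ for some $c'>c$, all the mixtures in (2) lie in this ball when $\delta$ is a small enough rational. Group the targets according to the countably many triples $(m,\delta,\mu)$. ■

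The next lemma says that a prediction which the learner often makes at a point must be right there, for all nearby targets in a locked class.

**Lemma 6** *Let $G_m$ be the event that $\Phi$ makes no error after step $m$, and let $\mathcal G$ be locked at $(m,\delta,\mu)$. For measurable $f:\mathcal X\to\mathcal Y$ and an integer $T\ge1/\delta$, put*

$$q^{f,T}_y(x)=\frac1T\sum_{m<t\le T}\Pr_{\mu,f}\big(\Phi(Z_1^{t-1},x)=y\big).$$

*If $g\in\mathcal G$ and $d_\mu(f,g)\le\gamma/T$, then for each $y\in\mathcal Y$ the set $\{x:q^{f,T}_y(x)>4\gamma,\ \ell(y,g(x))=1\}$ is $\lambda$-null.*

**Proof** Otherwise, let $\nu$ be $\lambda$ conditioned on this set. Take the target $g$, and sample from $(1-1/T)\mu+\nu/T$ by choosing a component at each step. For $t\le T$, the first draw from $\nu$ occurs at step $t$ with probability $T^{-1}(1-1/T)^{t-1}\ge1/(eT)$. Given this, the earlier instances are i.i.d. with law $\mu$, and $f$ and $g$ label them differently with probability at most $\gamma$. An error after step $m$ therefore has probability at least

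$$\frac1e\Big(\int q_y^{f,T}\,d\nu-\gamma\Big)\ge\frac{3\gamma}e>\gamma,$$

contradicting (2). ■

## 3. Binary label

**Theorem 7** *For any class $\mathcal H$ of measurable binary functions, the following are equivalent.*

*(a) $\mathcal H$ is a Riemann class.*

*(b) For every $\epsilon>0$ there is a strategy such that, for all $h\in\mathcal H$ and all $\mu\ll\lambda$, almost surely $\sup_nE_n<\infty$ and $\limsup_nA_n/n\le\epsilon$.*

*(c) There are a rate $r$, a number $a<1$ and a strategy such that, for all $h\in\mathcal H$ and all $\mu\in\mathcal P$, almost surely $E_n=O(r(n))$ and $\limsup_nA_n/n\le a$.*

The main step is quantitative.

**Proposition 8** *Fix $c\in(0,1)$, $a\ge0$ and a rate $r$. Suppose that some strategy has $E_n=O(r(n))$ and $\limsup_nA_n/n\le a$ almost surely, for all $h\in\mathcal H$ and $\mu\in\mathcal P_c$. Then $\beta(\mathcal H,\lambda)\le a/c$.*

The idea is that if the disagreement region cannot be reduced by passing to smaller open subclasses, then noiseless targets can imitate random labels on that region. The learner has to abstain there.

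**Proof** Fix $\eta>0$. Apply Lemma 5 with $\gamma=1/10$ and

$$G_m=\{E_t\le m\,r(t)\text{ and }A_t\le m+(a+\eta)t\text{ for all }t\}.$$

Let $\mathcal G$ be locked at $(m,\delta,\mu)$. We prove the following.

*Claim.* Every nonempty $\mathcal K\subset\mathcal G$ has a nonempty relatively open subset $O$ with $\mu(\mathrm{DIS}(O))\le a+2\eta$.

The claim suffices, by a standard exhaustion argument. Let $U$ be the union of the open subsets of $\mathcal G$ that have an $(a+2\eta)$-cover under $\mu$. By second countability, $U$ has such a cover. If $\mathcal K=\mathcal G\setminus U$ were nonempty, the claim would give $O$. Then $U\cup O$ is open in $\mathcal G$, and adding the consensus of $O$ gives a cover of it. This contradicts the definition of $U$, so $U=\mathcal G$. Since $\mu\ge c\lambda$, the cover is an $(a+2\eta)/c$-cover under $\lambda$. Take the union over the locked classes and let $\eta\to0$.

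*Step 1: a stable disagreement region.* Choose $T$ so large that

$$\frac{m+T^{2/3}}{T}+\frac{2\,(m\,r(T)+T^{2/3})}{\delta T}\le\eta,\tag{3}$$

and put $N=10T^2$ and $\zeta=1/(20T)$. Choose a nonempty open $O\subset\mathcal K$ for which $\mu(\mathrm{DIS}(O))$ is within $\zeta$ of its infimum over all such sets. Shrinking $O$ preserves this, so we may assume that its $d_\mu$-diameter is at most $\zeta$. Put $D=\mathrm{DIS}(O)$. Every nonempty open $O'\subset O$ then has $\mu(D\setminus\mathrm{DIS}(O'))\le\zeta$.

Fix $f\in O$ and a dense sequence $g_1,g_2,\dots$ in $O$. Let $Q$ be the law of $(X,Y)$, where $X\sim\mu$, the label $Y$ is a fair coin if $X\in D$, and $Y=f(X)$ otherwise. Outside $D$, every $g_i$ equals $f$ almost everywhere. Hence, for every nonempty open $O'\subset O$,

$$Q\{(x,y):g_i(x)=y\text{ for some }g_i\in O'\}\ge1-\zeta.\tag{4}$$

*Step 2: a target that matches random labels.* Draw $W_t=(X'_t,Y'_t)$, $1\le t\le N$, independently from $Q$. Start with $O_0=O$. Let $J_t$ be the least $i$ with $g_i\in O_{t-1}$ and $g_i(X'_t)=Y'_t$. If there is none, let it be the least $i$ with $g_i\in O_{t-1}$. Put

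$$O_t=\{g\in O_{t-1}:d_\mu(g,g_{J_t})<\zeta2^{-J_t}\}.$$

These sets are nonempty and open. Write $J=(J_1,\dots,J_N)$ and $g^*=g_{J_N}$, and note that $g^*$ lies in every $O_t$.

Given $J_1,\dots,J_{t-1}$, the index $J_t$ is a function of $W_t$ alone. Let $C_t$ be the level set of this function that contains $W_t$; it is determined by $J_1,\dots,J_t$. Each value of $J$ thus corresponds to a product set $C_1\times\dots\times C_N$. Conditionally on $J$, the $W_t$ are therefore independent with laws $Q(\cdot\mid C_t)$. It follows that

$$\Pr\big(g^*(X'_t)\ne g_{J_t}(X'_t)\,\big|\,J\big)\le\frac{\zeta2^{-J_t}}{Q(C_t)}.$$

Given $J_1,\dots,J_{t-1}$, each value of $J_t$ has probability equal to the corresponding $Q(C_t)$. So the right side has expectation at most $\sum_j\zeta2^{-j}=\zeta$. Together with (4), this gives

$$\Pr\big(g^*(X'_t)\ne Y'_t\big)\le2\zeta\qquad(1\le t\le N).\tag{5}$$

*Step 3: imitating noise.* Let $\bar Q_J=N^{-1}\sum_tQ(\cdot\mid C_t)$, and let $\nu_J\ll\lambda$ be its marginal on $\mathcal X$. Let $R$ be the law of $(X,f(X))$ with $X\sim\mu$. Run the learner for $T$ steps in each of three experiments, counting errors against the labels supplied.

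1. Draw $J$, then i.i.d. instances from $(1-\delta)\mu+\delta\nu_J$, labeled by $g^*$.
2. Draw $J$, then i.i.d. pairs from $(1-\delta)R+\delta\bar Q_J$.
3. Draw i.i.d. pairs from $(1-\delta)R+\delta Q$.

The first experiment is the second relabeled by $g^*$. By (5) and $d_\mu(f,g^*)\le\zeta$, their samples are within $2T\zeta=1/10$ in total variation.

A draw from $\bar Q_J$ chooses a uniform index $t\le N$ and then draws from $Q(\cdot\mid C_t)$. If the chosen indices are distinct, then after averaging over $J$ the draws have the joint law of the corresponding $W_t$. That is, they are i.i.d. with law $Q$. So the second and third samples are within $T^2/N=1/10$.

By (2), the third experiment therefore satisfies, with probability at least $0.7$,

$$E_T\le m\,r(T),\qquad A_T\le m+(a+\eta)T.\tag{6}$$

In that experiment the instances have law $\mu$. Any prediction at an instance in $D$ is wrong with conditional probability at least $\delta/2$. Let $S$ be the number of instances in $D$. Chebyshev's inequality, applied to two martingales of variance at most $T/4$, shows that with probability at least $1/2$,

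$$S\ge\mu(D)T-T^{2/3},\qquad E_T\ge\tfrac\delta2(S-A_T)-T^{2/3}.\tag{7}$$

Some outcome satisfies both (6) and (7). With (3), these give $\mu(D)\le a+2\eta$, which is the claim. ■

**Proof** [Proof of Theorem 7] Assume (a). By Lemma 4 there is a list $\psi_1,\psi_2,\dots$ that contains a $1/k$-cover under $\lambda$ for every $k$. Use the first $\psi_i$ that mislabels no past instance and abstains on at most a fraction $\epsilon$ of them. Abstain if there is none.

Fix $h$ and $\mu\ll\lambda$. By absolute continuity, some $\psi_{i^*}$ fits $h$ and has $\mu(\psi_{i^*}=\bot)<\epsilon$. Almost surely it qualifies at all late steps, so eventually only indices $i\le i^*$ are used. Each index causes at most one error. By the law of large numbers, the indices $i\le i^*$ with $\mu(\psi_i=\bot)>\epsilon$ eventually stop qualifying. Now (1) gives (b).

Clearly (b) implies (c).

Assume (c), and let $\mu\in\mathcal P$. The measure $\mu$ is equivalent to $\lambda$, and each $c\mu+(1-c)\nu$ with $\nu\ll\mu$ belongs to $\mathcal P$. So Proposition 8 applies with $\mu$ as the reference measure. Letting $c\to1$ gives $\beta(\mathcal H,\mu)\le a$.

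Fix $a<b<\theta<1$. Suppose a partial classifier $\psi$ abstains exactly on a set $B$ with $\lambda(B)>0$. Take a $b$-cover of $\mathcal H$ under

$$\mu=(b/\theta)\,\lambda(\cdot\mid B)+(1-b/\theta)\,\lambda .$$

Each of its members $\psi'$ has $\lambda(B\cap\{\psi'=\bot\})\le\theta\lambda(B)$. Replace $\psi$ by the countably many classifiers that equal $\psi$ outside $B$ and some $\psi'$ on $B$. Every member of $\mathcal H$ fitted by $\psi$ is fitted by one of these. Starting from $\psi\equiv\bot$ and repeating $k$ times gives a $\theta^k$-cover under $\lambda$. Thus $\beta(\mathcal H,\lambda)=0$, and Lemma 4 gives (a). ■

When the contamination is small, $\beta$ measures the necessary abstention.

**Corollary 9** *Let $a_c$ be the infimum of the $a$ for which some strategy is safe on $\mathcal P_c$ and has $\limsup_nA_n/n\le a$ almost surely for all $h\in\mathcal H$ and $\mu\in\mathcal P_c$. Then $a_c\to\beta(\mathcal H,\lambda)$ as $c\to1$.*

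**Proof** Proposition 8 gives $a_c\ge c\,\beta(\mathcal H,\lambda)$. Using the first unrefuted member of a $b$-cover under $\lambda$ gives $a_c\le cb+1-c$. ■

**Example 1** On $\mathbb R^d$, list the partial classifiers that assign labels to finitely many disjoint dyadic cubes. If the boundary of a set is $\mu$-null, then members of this list fit the set with arbitrarily small abstention under $\mu$. So for each $\epsilon$, one strategy works for all such pairs of a set and a distribution. These include all convex and all semialgebraic sets under all Lebesgue densities.

Every countable union of VC classes is also a Riemann class. Indeed, a countable VC class has a finite $b$-cover for every $b>0$ (van Handel, 2013, Theorem 1.6; see also Adams and Nobel, 2012). A finite cover of a dense subclass covers the whole class.

**Example 2** Let $\lambda$ be uniform on $[0,2)$, and split $[1,2)$ into cells $C_i=[2-\frac1i,2-\frac1{i+1})$. Cut a sequence $b\in\{0,1\}^{\mathbb N}$ into blocks of lengths $3,4,5,\dots$. The block of length $k$ names a dyadic interval $I_k\subset[0,1)$ of length $2^{-k}$. Let $h_b$ equal $b_i$ on $C_i$, and equal the indicator of $\bigcup_kI_k$ on $[0,1)$.

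This is not a Riemann class. Let $\psi_3,\psi_4,\dots$ each abstain on measure at most $1/4$. Since $\lambda(\bigcup_kI_k)\le1/8$, any $\psi_k$ that fits a member of the class is $0$ on a non-null subset of $[0,1)$. Choose $I_k$ to meet that subset in positive measure. No $\psi_k$ fits the resulting $h_b$. Each $h_b$ is almost everywhere the indicator of an open set, so the open sets do not form a Riemann class either.

Yet the class can be learned when $\mu=\lambda$. Abstain at the first visit to each cell and repeat its label afterwards. On $[0,1)$, predict $1$ exactly on those $I_k$ whose blocks have been read in full. The probability that $I_k$ is visited before its block has been read is $O(k^52^{-k})$, and every block is eventually read. By the Borel–Cantelli lemma there are finitely many errors, and $A_n=o(n)$. So $\mathcal P$ cannot be replaced by $\{\lambda\}$ in Theorem 7(c).

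## 4. Rates of abstention

We use the star number of Hanneke and Yang (2015), with points replaced by sets of positive measure.

**Definition 10** *Functions $g_0,\dots,g_N$ form a* star of size $N$ *if each of the disjoint sets*

$$B_i=\{x:g_i(x)\ne g_0(x),\ g_l(x)=g_0(x)\text{ for all }l\ne i\},\qquad1\le i\le N,$$

*has positive $\lambda$-measure. The* essential star number *of a class is the supremum of the sizes of its stars.*

Consider the following conditions.

- **(C1)** $\mathcal H$ is effectively countable.
- **(C2)** $\mathcal H$ is a countable union of classes of finite essential star number.
- **(C3)** $\mathcal H=\bigcup_{j\in\mathbb N}\mathcal H_j$, where every sequence in a single $\mathcal H_j$ that converges in measure to a member of $\mathcal H$ converges almost everywhere.
- **(C4)** $\mathcal H$ is a Riemann class.

**Theorem 11** *For any class $\mathcal H$ of measurable binary functions, each of (C1), (C2), (C3) implies the next condition, and exactly one of the following cases occurs. Upper bounds hold almost surely for all $h\in\mathcal H$ and $\mu\in\mathcal P$. Lower bounds hold for some $h\in\mathcal H$ and $\mu\in\mathcal P$, which may depend on the strategy and on $r$ or $a$.*

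1. *(C1) holds. Some safe strategy never abstains.*
2. *(C2) holds and (C1) fails. Some safe strategy has $A_n=O(\log n)$. Every safe strategy has $\limsup_nA_n/\ln n\ge1/5$ with positive probability.*
3. *(C3) holds and (C2) fails. Some safe strategy has $A_n=o(n)$. For every rate $r$, every safe strategy has $\limsup_nA_n/r(n)=\infty$ with positive probability.*
4. *(C4) holds and (C3) fails. For every $\epsilon>0$, some safe strategy has $\limsup_nA_n/n\le\epsilon$. Every safe strategy has $\liminf_n\mathbb EA_n/n>0$.*
5. *(C4) fails. For every $a<1$, every safe strategy has $\limsup_nA_n/n>a$ with positive probability.*

*In cases 1, 2 and 4, the strategies keep their guarantees for all $\mu\ll\lambda$.*

We need two lemmas. The first is proved in Appendix A.

**Lemma 12** *Under (C2), some strategy almost surely makes finitely many errors and has $A_n=O(\log n)$, for all $h\in\mathcal H$ and $\mu\ll\lambda$. Under (C3), some safe strategy has $A_n=o(n)$ almost surely, for all $h\in\mathcal H$ and $\mu\in\mathcal P$.*

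**Lemma 13** *Fix $c\in(0,1)$ and a strategy that is safe on $\mathcal P_c$. In each statement, the hypothesis is assumed for all $h\in\mathcal H$ and $\mu\in\mathcal P_c$.*

*(i) If $\limsup_nA_n/\ln n<1/5$ almost surely, then (C1) holds.*

*(ii) If $A_n=O(r(n))$ almost surely for a fixed rate $r$, then (C2) holds.*

*(iii) If $\liminf_n\mathbb EA_n/n=0$, then (C3) holds.*

**Proof** (i) Apply Lemma 5 with $\gamma=1/30$ and

$$G_m=\{\text{no error after step }m,\text{ and }A_t\le m+\tfrac15\ln t\text{ for all }t\}.$$

Suppose a class locked at $(m,\delta,\mu)$ is not effectively countable. We may assume $\delta\le1/m$. Identify functions that agree almost everywhere and keep only the condensation points. This leaves a nonempty locked class without isolated points. We use a random branch of a Littlestone tree, as in Bousquet et al. (2021).

Fix $k$ and put $T=\lceil10^{k+1}/\delta\rceil$. Starting from any member $g_\emptyset$, build members $g_u$ for binary strings $u$ of length at most $k$, level by level. Given $g_u$, choose a different member very close to it. Name the two functions $g_{u0},g_{u1}$ so that $B_u=\{g_{u0}=0,\ g_{u1}=1\}$ has positive measure.

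Taking the successive distances small enough, we can ensure that every $b\in\{0,1\}^k$ satisfies $d_\mu(g_b,g_\emptyset)\le\gamma/T$. We can also ensure that $d_\lambda(g_b,g_{uy})\le2^{-k-1}\lambda(B_u)$ whenever $b$ extends $uy$. Remove these exceptional sets from $B_u$. Then $B_u$ still has positive measure, and $g_b=y$ on $B_u$ whenever $b$ extends $uy$.

Choose $b$ uniformly at random and take the target $g_b$. At each step, use the component $\lambda(\cdot\mid B_{b_1\dots b_{i-1}})$ with probability $\delta10^{-i}$, for $1\le i\le k$, and otherwise use $\mu$. Now modify the experiment by labeling the draws from $\mu$ with $g_\emptyset$. By (2), the event $\Gamma$ that the conditions of $G_m$ hold through step $T$ has probability at least $1-2\gamma$ in the modified experiment.

Let $\tau_i$ be the first time component $i$ is used. Call $i$ *clean* if $m<\tau_i\le T$ and $\tau_i<\tau_l$ for all $l>i$. Each of these three requirements fails with probability at most $0.1$.

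Condition on a sequence of components for which $i$ is clean. The label at time $\tau_i$ is $b_i$, which is independent of everything the learner has seen. So a prediction at that time is wrong with probability $1/2$, and an error there violates $\Gamma$. Hence the probability that $i$ is clean and the learner predicts at $\tau_i$ is at most $4\gamma$.

It follows that, with probability at least $0.7-6\gamma=1/2$, the index $i$ is clean, the learner abstains at $\tau_i$, and $\Gamma$ holds. Summing over $i$,

$$k/2\le\mathbb E[A_T1_\Gamma]\le m+\tfrac15\ln T=\tfrac{\ln10}{5}\,k+O(1).$$

This is false for large $k$.

(ii) Apply Lemma 5 with $\gamma=1/10$ and

$$G_m=\{\text{no error after step }m,\text{ and }A_t\le m\,r(t)\text{ for all }t\}.$$

Let $\mathcal G$ be locked at $(m,\delta,\mu)$. Choose $N$ so large that $T=\lceil10N/\delta\rceil$ satisfies $m+m\,r(T)\le0.3N$. Split $\mathcal G$ into countably many parts of $d_\mu$-diameter at most $\gamma/T$. We show that no part contains a star of size $N$.

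Suppose $g_0,\dots,g_N$ is one. Sample from $(1-\delta)\mu+\frac\delta N\sum_i\lambda(\cdot\mid B_i)$, and let $\tau_i$ be the first time component $i$ is used. Markov's inequality gives $\Pr(\tau_i\le T)\ge0.9$.

With target $g_0$, let $F_i$ be the event that $m<\tau_i\le T$ and the learner predicts correctly at $\tau_i$. On $G_m$, at most $m+m\,r(T)$ of the indices with $\tau_i\le T$ fail $F_i$. Thus $\sum_i\Pr(F_i)\ge0.8N-0.3N$, and some $F_i$ has probability at least $1/2$.

Change the target to $g_i$. Except with probability $\gamma$, all draws from $\mu$ up to step $T$ keep their labels. So do all draws from the components $l\ne i$. The label at $\tau_i$ is reversed. An error after step $m$ now has probability at least $0.4$, contradicting (2).

(iii) Apply Lemma 5 with $\gamma=1/8$ and $G_m=\{\text{no error after step }m\}$. Let $\mathcal G$ be locked at $(m,\delta,\mu)$, and let $g_i\in\mathcal G$ converge in measure to $h\in\mathcal H$. For $T\ge1/\delta$, put

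$$S_T=\{x:q^{h,T}_{h(x)}(x)>1/2\}.$$

By Lemma 6 with $f=h$, we have $g_i=h$ almost everywhere on $S_T$ for all large $i$.

The integral $T\int q^{h,T}_{h(x)}(x)\,d\mu(x)$ is the expected number of correct predictions in steps $m+1,\dots,T$ under $\Pr_{\mu,h}$. Markov's inequality gives

$$\mu(\mathcal X\setminus S_T)\le2(m+\mathbb EE_T+\mathbb EA_T)/T .$$

Safety and bounded convergence give $\mathbb EE_T/T\to0$. So the right side has lower limit zero, and $g_i\to h$ almost everywhere. ■

**Proof** [Proof of Theorem 11] Under (C1), list a countable set of representatives and predict with the first unrefuted one. This is safe for all $\mu\ll\lambda$. The other upper bounds are Lemma 12 and Theorem 7(b). The lower bounds are the contrapositives of Lemma 13 and of the implication (c) $\Rightarrow$ (a) in Theorem 7.

A class of almost everywhere equal functions has essential star number zero, so (C1) implies (C2). Lemmas 12 and 13(iii), with bounded convergence, show that (C2) implies (C3). Lemma 12 and Theorem 7 show that (C3) implies (C4). ■

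All five cases occur. Rational thresholds give case 1 and Example 2 gives case 5. In the following examples $\lambda$ is uniform.

**Example 3** Thresholds on $[0,1]$ have essential star number at most 2 and are not effectively countable. They are in case 2.

**Example 4** Halfplanes and convex sets in $[0,1]^2$ are in case 3.

For (C3), group the non-null convex sets by a rational disc that they contain, and put the null ones in one further group. Let sets $K_i$ containing a fixed disc converge in measure to a convex set $K$. If an interior point $x$ of $K$ is not in $K_i$, then $K_i$ misses half of a fixed small disc around $x$. If a point $x\notin\overline K$ is in $K_i$, then $K_i$ contains a fixed cone with apex $x$. Each can happen for only finitely many $i$, and the boundary of $K$ is null.

To see that (C2) fails, take any countable decomposition of the halfplanes. By Baire's theorem, one part is dense in a nonempty open set of halfplanes whose boundaries cross the square. Take a short circular arc tangent to one of these halfplanes from outside, and choose $N$ points on it. Nearby halfplanes contain any prescribed one of these points and no other, or none of them. These relations can be made strict, so they survive small changes of the halfplanes and points. That part therefore contains a star of size $N$, for every $N$.

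**Example 5** Let $\mathcal K$ consist of the subsets of $(0,1]$ that meet each $L_k=(2^{-k},2^{1-k}]$ in an interval, possibly empty. It is compact under $d_\lambda$, and its members are Jordan measurable. Let $\mathcal K_+$ be the dense $G_\delta$ subclass in which all the intervals have positive length. Let $\mathcal K_0$ be the countable dense subclass with finitely many nonempty intervals, all with rational endpoints.

Within $\mathcal K_+$, convergence in measure forces the endpoints to converge. So $\mathcal K_+$ satisfies (C3), but $\mathcal K_0\cup\mathcal K_+$ does not. In any countable decomposition of it, some part is dense in a nonempty open set $O\subset\mathcal K$. Take $h\in\mathcal K_0\cap O$ and an $L_k$ disjoint from $h$. Let $J_i\subset L_k$ be intervals whose lengths tend to zero and which cover each point of $L_k$ infinitely often. For large $i$, choose $g_i$ in that part within $2^{-i}$ of $h\cup J_i$. Then $g_i\to h$ in measure. By the Borel–Cantelli lemma, convergence fails at almost every point of $L_k$.

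So $\mathcal K_0\cup\mathcal K_+$ and the class of all Jordan measurable subsets of $(0,1]$ are in case 4. In particular, closure under countable unions (Wu and Santhanam, 2021, Lemma 4) fails for safe learning with $o(n)$ abstentions, even for a union of two classes.

## 5. Multi-class label

Example 2 of Wu and Santhanam (2021) is a ternary class that is learnable under a specially chosen distribution without being effectively countable. The next theorem shows that every such example depends on exact knowledge of the distribution.

**Theorem 14** *Let $\mathcal Y$ be finite, let $\ell$ be any 0-1 loss, and fix $c\in(0,1)$. There is a strategy that never abstains and is safe on $\mathcal P_c$ iff $\mathcal H$ is effectively countable.*

**Proof** For sufficiency, predict with the first member of the countable set that has not yet incurred a loss.

For necessity, apply Lemma 5 with $\gamma=1/(10|\mathcal Y|)$ and $G_m=\{\text{no error after step }m\}$. Let $\mathcal G$ be locked at $(m,\delta,\mu)$, and fix $T\ge\max\{2m,1/\delta\}$. Let $f$ range over a countable dense set of measurable functions $\mathcal X\to\mathcal Y$.

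Since the strategy never abstains, $\sum_yq^{f,T}_y(x)\ge1/2$ for all $x$. Let $f'(x)$ be the first label $y$ with $q^{f,T}_y(x)\ge1/(2|\mathcal Y|)$, and note that this bound exceeds $4\gamma$. Each $g\in\mathcal G$ has $d_\mu(f,g)\le\gamma/T$ for some $f$. Lemma 6 then gives $\ell(f'(x),g(x))=0$ almost everywhere. ■

## 6. Noisy labeling

We return to binary labels. The learner now observes i.i.d. pairs $(X_n,\tilde Y_n)$ with $X_n\sim\mu$ and

$$\Pr(\tilde Y_n\ne h(X_n)\mid X_n)<1/2\quad\text{almost surely}.\tag{8}$$

The noise rate is unknown and may depend on the instance. Errors are still counted against $h$.

**Theorem 15** *Let $\mathcal H$ be a Riemann class and $\epsilon>0$. There is a strategy such that, for all $h\in\mathcal H$, all $\mu\ll\lambda$ and all noise satisfying (8), almost surely $\sup_nE_n<\infty$ and $\limsup_nA_n/n\le\epsilon$.*

**Proof** Take the list $(\psi_i)$ from the proof of Theorem 7. Define

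$$\Delta_{il}=\mathbb E\Big[\big(1\{\psi_i(X)\ne\tilde Y\}-1\{\psi_l(X)\ne\tilde Y\}\big)\,1\{\psi_i(X)\ne\bot,\ \psi_l(X)\ne\bot\}\Big].$$

Call $\psi_i$ *sound* if $\mu(\psi_i=1-h)=0$. If $\psi_i$ is sound, then (8) gives $\Delta_{il}\le0$ for every $l$. If it is not, choose a $\psi_l$ that fits $h$ and has $\mu(\psi_l=\bot)<\mu(\psi_i=1-h)$. Then $\Delta_{il}>0$.

After $n$ observations, call $i$ *eligible* if the empirical version of $\Delta_{il}$ is at most $n^{-1/3}$ for every $l\le n$, and $\psi_i$ abstains on at most a fraction $\epsilon$ of the sample. Use the least eligible index, and abstain if there is none.

Fix a sound $\psi_{i^*}$ with $\mu(\psi_{i^*}=\bot)<\epsilon$. By Hoeffding's inequality, it fails the first test with probability at most $n\exp(-n^{1/3}/2)$, which is summable. It passes the second test at all late steps. So eventually only indices $i\le i^*$ are used. By the law of large numbers, those among them that are unsound, or have $\mu(\psi_i=\bot)>\epsilon$, are eventually never eligible. Both conclusions follow, the second by (1). ■

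## 7. Discussion

Under an unknown density bounded away from zero, a class need not be countable for a learner to stop being wrong. If the learner may decline a small fraction of the predictions, the condition is Riemann integrability after a change of variable. Any class that can be learned at a fixed sublinear error rate satisfies it.

We have not treated distributions singular to $\lambda$. We have also not located the boundary between cases 3 and 4 when the density may approach zero; the other three boundaries are unchanged there. Under label noise, Theorem 15 covers constant abstention frequency, and the finer regimes remain to be determined.

## Appendix A. Omitted proofs

**Proof** [Proof of Lemma 4] Write $\kappa$ for the law of $\phi$ under $\lambda$. Suppose $\mathcal H$ is a Riemann class. Each continuity point of a binary function $u$ lies in a relatively open rational interval on which $u$ is constant. Finitely many of these intervals cover all but $b$ of the measure $\kappa$. So the finite, consistently labeled families of rational intervals that miss at most $b$ of $\kappa$, composed with $\phi$, form a $b$-cover.

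Conversely, let $\psi_1,\psi_2,\dots$ contain a $1/k$-cover for every $k$, together with a countable dense set of total binary functions. Let $\phi(x)$ be the number whose $i$th digit in base 5 is $0$, $2$ or $4$, according as $\psi_i(x)$ is $0$, $1$ or $\bot$. Each digit is a continuous function on the support $K$ of $\kappa$.

Fix $h$. For $y\in\{0,1\}$, let $U_y$ be the set of points of $K$ whose $i$th digit encodes $y$ for some $\psi_i$ that fits $h$. These sets are relatively open, their union has full measure, and $h=y$ almost everywhere on $\phi^{-1}(U_y)$. Their intersection is a null open subset of the support, so it is empty. Put

$$u(t)=1\{\mathrm{dist}(t,U_1)<\mathrm{dist}(t,U_0)\},$$

with $\mathrm{dist}(t,\emptyset)=\infty$. Then $u=y$ on a neighborhood of each point of $U_y$, as required.

Suppose $\lambda$ is non-atomic. Then $\kappa$ has no atoms, because a dense set of functions cannot all be constant on one set of positive measure. Let $F$ be the distribution function of $\kappa$. Its quantile function $F^{-1}$ is continuous outside a countable set, maps Lebesgue measure to $\kappa$, and satisfies $F^{-1}(F(t))=t$ for $\kappa$-almost every $t$. Replace $\phi$ by $F\circ\phi$ and $u$ by $u\circ F^{-1}$. Lebesgue's criterion gives Riemann integrability. ■

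**Proof** [Proof of Lemma 12] *Assume (C2).* Write $\mathcal H=\bigcup_j\mathcal H_j$ with finite essential star numbers, and let $\mathcal G_j\subset\mathcal H_j$ be countable and dense. At each step, take the least $j$ for which some member of $\mathcal G_j$ is consistent with the past. Predict if all consistent members of $\mathcal G_j$ agree at the new instance. Abstain otherwise, or if there is no such $j$.

Let $h\in\mathcal H_{j^*}$ and $\mu\ll\lambda$. The probability that no member of $\mathcal G_{j^*}$ is consistent with $Z_1^n$ is at most $\inf_{g\in\mathcal G_{j^*}}n\,d_\mu(g,h)=0$. So only indices $j\le j^*$ are used. Each error eliminates the current index for good, so there are finitely many errors.

To count abstentions, we combine the leave-one-out bound for the star number (see Hanneke, 2016) with a reverse-time argument of the kind used by Aden-Ali et al. (2023). Fix $j$, and let $s$ be the essential star number of $\mathcal H_j$. Call $t\le n$ *pivotal* in $Z_1^n$ if this sample and the sample with its $t$th label reversed are each consistent with a member of $\mathcal G_j$.

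Finite tuples from $\mathcal G_j$ define countably many sets $B_i$ as in Definition 10. Almost surely, no instance falls in a null one. Then $s+1$ pivotal indices would give a star of size $s+1$, so at most $s$ indices are pivotal.

Let $I_n$ indicate that $n$ is pivotal in $Z_1^n$. An abstention at step $n$ with index $j$ implies $I_n=1$. The variables $I_{n+1},I_{n+2},\dots$ are invariant under permutations of $Z_1,\dots,Z_n$. By exchangeability, $\mathbb E[I_n\mid I_{n+1},I_{n+2},\dots]\le s/n$. Hence

$$\mathbb E\,2^{I_1+\dots+I_n}\le\prod_{t\le n}(1+s/t)\le(en)^s .$$

By Markov's inequality and the Borel–Cantelli lemma, $I_1+\dots+I_n\le(s+2)\log_2(en)$ for all large $n$. Summing over $j\le j^*$ gives $A_n=O(\log n)$.

*Assume (C3).* For every $j$ and every $h\in\mathcal H$,

$$\lambda\big(\mathrm{DIS}\{g\in\mathcal H_j:d_\lambda(g,h)\le\rho\}\big)\to0\qquad\text{as }\rho\to0.\tag{9}$$

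Otherwise there is $\eta>0$ such that, for each $k$, finitely many members of $\mathcal H_j$ within $1/k$ of $h$ have sets $\{g\ne h\}$ whose union has measure at least $\eta$. Concatenating these finite lists gives a sequence that converges to $h$ in measure but not almost everywhere. In the language of Hanneke (2012), (9) says that the disagreement core is null.

Let $f_1,f_2,\dots$ be dense among all measurable binary functions. Let $\hat f_n$ minimize the empirical error on $Z_1^n$ among $f_1,\dots,f_n$. Call this error $e_n$, and put $\rho_n=(e_n+n^{-1/3})^{1/2}$.

Fix $h\in\mathcal H$ and $\mu\in\mathcal P_c$. By Hoeffding's inequality and the Borel–Cantelli lemma, all $n$ empirical errors are eventually within $n^{-1/3}$ of their means. Hence $\rho_n\to0$, and for all large $n$,

$$d_\lambda(\hat f_n,h)\le\rho_n^2/c\le\rho_n .$$

At step $n+1$, let $\Phi_j$ use the consensus of

$$V_{j,n}=\{g\in\mathcal H_j:d_\lambda(g,\hat f_n)\le\rho_n\},$$

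and predict $0$ if this class is empty. For each $n$ only finitely many such classes can arise, so $\Phi_j$ is measurable. Eventually $V_{j,n}$ lies within $2\rho_n$ of $h$. By (9) and $\mu\ll\lambda$, the conditional abstention probability of every $\Phi_j$ tends to zero. If $h\in\mathcal H_{j^*}$, then eventually $h\in V_{j^*,n}$, so $\Phi_{j^*}$ almost surely makes a finite number $s$ of errors.

Combine these strategies by the rule of Wu and Santhanam (2021, Lemma 4): follow the $\Phi_j$ that minimizes $j$ plus its number of past errors. Only indices $j\le j^*+s$ are ever followed, and none is followed after it has made more than $j^*+s$ errors. The combined strategy is therefore safe, and (1) gives $A_n=o(n)$. ■
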